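\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Private Two-Sample Testing without a Trusted Curator:\\
A Classification for Classes of Sets and for $\ell_p$ Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two data owners each hold one sample and want to test whether the samples have the same distribution. All their messages are public and must be differentially private in the information-theoretic sense. We ask which nonparametric alternatives they can detect uniformly with finitely many records. For alternatives defined by a countable class of subsets of a countable domain, we prove that this is possible if and only if the class has finite Littlestone dimension, whereas a trusted curator needs only finite VC dimension. Necessity holds for every interactive $(\eps,\delta)$-private protocol on $n$ records with $\delta\le 1/(100n)$. Sufficiency holds with pure privacy, public randomness, and one message of constant length from each owner.

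For the Kolmogorov--Smirnov problem on the real line, worst-case power exceeds size by at most $n\delta$, even when one distribution lies entirely below the other. On $N$ ordered points, at fixed separation and $\eps$ and with $\delta=1/(100n)$, the sample complexity is $\widetilde\Theta(\log^*N)$. For real-valued classes, online learnability remains necessary but is no longer sufficient. A curator can detect a difference in the means of $\exp(-\|x-u\|_p^p)$ at an unknown test location $u$ with a dimension-free sample size for every $0<p<\infty$. Two owners can do so if and only if $p\le2$, that is, exactly when the kernel is positive definite.
\end{abstract}

\section{Introduction}

Institutions that hold sensitive records often need to know whether their data come from the same population. Differential privacy \cite{DMNS} limits what such a comparison reveals about any individual. Its statistical cost depends on whether anyone is allowed to see both datasets.

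Raj, Law, Sejdinovic and Park \cite{RLSP} distinguished two settings for private nonparametric two-sample testing. In the \emph{trusted-curator} setting, one party holds both samples. In the \emph{no-trusted-entity} setting, each owner must protect its sample from everyone else. They built kernel tests for both. Their curator can optimize the locations at which kernel means are compared, while their two owners sample the locations, and in one experiment the owners' test has little or no power. This leaves a basic question. Which two-sample problems can be solved without a curator at all, by any method and with any amount of data?

Much is now known about the first setting. There are private permutation tests for integral probability metrics \cite{KS}, private Kolmogorov--Smirnov and rank tests \cite{AW,Couch}, and minimax rates for smooth and Wasserstein alternatives \cite{Kim,LKP}. Work without a curator treats particular models, such as finite alphabets and smooth densities under local or shuffle privacy \cite{CS,MKK,KBY}, and cumulative hazards on two servers under regularity conditions \cite{HY}. In these models, removing the curator affects how many records are needed, but the problem remains solvable.

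We show that removing the curator can make a problem unsolvable, and we determine when this happens in two families of problems.
\begin{itemize}
\item For a class of sets, two owners can test if and only if the class has finite Littlestone dimension (Theorem~\ref{thm:sets}). Half-lines, boxes, balls and halfspaces are therefore excluded, although a curator handles all of them in fixed dimension. For half-lines we find the asymptotically best power on the real line, and the sample complexity on finite domains up to lower-order factors (Theorem~\ref{thm:ks}).
\item For the kernels $\exp(-\|x-u\|_p^p)$ with an unknown test location $u$, two owners have a dimension-free test if and only if the kernel is positive definite (Theorem~\ref{thm:real}). All these classes are online learnable, so the characterization for sets does not extend to real-valued classes.
\end{itemize}
The lower bounds allow unlimited interaction, any finite $\eps$, and $\delta$ up to $1/(100n)$. They concern uniform guarantees, public communication and computationally unbounded observers. The classification is stated for countable domains and classes, and we make no claim of computational efficiency.

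Littlestone dimension is known to characterize private learning \cite{ALMM,BLM} and private query release \cite{BoLM,GGKM}; see also \cite{BNSV}. The lower bounds for those tasks hold even for a curator, and they use the fact that the output is a hypothesis or a table of answers. They do not apply to a test, which outputs one bit and which a curator can run. Two-party lower bounds begin with McGregor et al.\ \cite{MMPRTV}. The closest is due to Haghifam et al.\ \cite{HPBFZ}, who test under pure privacy whether two fixed datasets can be fitted by one classifier. For thresholds on $N$ points they obtain resolution $\widetilde\Theta(\log\log N/\eps)$, using a reduction from the greater-than problem. No such bound holds under the statistical null $P=Q$, for which we give a purely private test with $\widetilde O((\log^*N)^2)$ records.

Our proofs use several existing ideas. Ramsey's theorem was used for private learning in \cite{ALMM}. Combining it with the inability of inner products to encode an order is familiar in Banach space geometry \cite{KM,Raynaud,Kalton}, and a related argument appears in communication complexity \cite{FHHH}. The bound for $p>2$ combines a tracing argument in the style of \cite{DSSUV} with an inequality from the sketching lower bounds of \cite{BJKS}, where the same threshold $p=2$ occurs. The upper bound for sets uses the release algorithms of \cite{GGKM,CLNSS} and the passage from privacy to distributional stability in \cite{Bun23,KKMV}. To make the lower bounds work for $\delta$ of order $1/n$, we prune transcripts in a way that preserves their two-party structure.

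Section~\ref{sec:back} gives the definitions and Section~\ref{sec:tc} treats the curator. Section~\ref{sec:nte} states the classification and describes the tests. Section~\ref{sec:analysis} presents the lower bounds, and Section~\ref{sec:ks} applies them to the Kolmogorov--Smirnov problem. Longer proofs are in the appendices.

\section{Background}\label{sec:back}

\paragraph{Tests indexed by a function class}
Let $\F$ be a class of functions $\X\to[0,1]$, and put
\[
d_\F(P,Q)=\sup_{f\in\F}|Pf-Qf|,\qquad Pf=\textstyle\int f\,dP.
\]
We take $\X$ and $\F$ to be countable, except in Theorem~\ref{thm:ks}(a). The data are independent samples $x\sim P^{n_x}$ and $y\sim Q^{n_y}$, with $n_x,n_y\ge1$ and $n=n_x+n_y$. Write $R(P,Q)$ for the probability that a procedure rejects. The procedure \emph{tests $\F$ at separation $\alpha$} if $R(P,P)\le1/3$ for every $P$, and $R(P,Q)\ge2/3$ whenever $d_\F(P,Q)\ge\alpha$.

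Indicators of half-lines give the Kolmogorov--Smirnov distance. For our second example, let $\X$ be the finitely supported rational sequences, let $0<p<\infty$, and put
\[
k_p(x,u)=\exp\Big(-\sum_i|x_i-u_i|^p\Big),\qquad \F_p=\{k_p(\cdot,u):u\in\X\}.
\]
Then $d_{\F_p}$ is the largest difference of kernel means at one test location. Such differences are the features of the mean embedding test \cite{JSCG,RLSP}. Since $\X$ contains $\mathbb Q^D$ for every $D$, a test of $\F_p$ has a dimension-free sample size. The kernel $k_p$ is positive definite if and only if $p\le2$ \cite{Schoenberg}.

\paragraph{Online learnability}
A tree of depth $T$ consists of points $z_t\in\X$ and numbers $s_t$, for $t\le T$, each a function of signs $\sigma_1,\dots,\sigma_{t-1}$. It is \emph{$\gamma$-shattered} if for every $\sigma\in\{\pm1\}^T$ some $f\in\F$ satisfies $\sigma_t(f(z_t)-s_t)\ge\gamma/2$ for all $t$. The class is \emph{online learnable} if, for each $\gamma>0$, the $\gamma$-shattered trees have bounded depth \cite{RST}. For a $\{0,1\}$-valued class, the largest depth at any $\gamma\le1$ is the \emph{Littlestone dimension} $d$. It is at least the VC dimension. Exchanging points and functions gives the dual dimension $d^*$, which is finite when $d$ is finite (see \cite{GGKM}).

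\paragraph{Differential privacy}
An algorithm $M$ is $(\eps,\delta)$-private if $\Pr(M(z)\in E)\le e^\eps\Pr(M(z')\in E)+\delta$ for every event $E$ and all datasets $z,z'$ that differ in one record. We use four published results. Here $[N]=\{1,\dots,N\}$ and $\log^*$ is the iterated logarithm.
\begin{enumerate}
\item[(F1)] If $\F$ is not online learnable, there is $\alpha>0$ with the following property. For every $N$ there are $z_1,\dots,z_N\in\X$, $f_1,\dots,f_N\in\F$ and $r$ such that $f_j(z_i)\ge r+\alpha$ for $i\le j$ and $f_j(z_i)\le r$ for $i>j$. For $\{0,1\}$-valued classes one can take $\alpha=1$. That case is due to Shelah and Hodges (see \cite{ALMM}); for real values see \cite{JKT,DG}.
\item[(F2)] For a $\{0,1\}$-valued class with $d<\infty$ and $a,\beta,\eps,\delta\in(0,1)$, there is an $(\eps,\delta)$-private algorithm on $\poly(d,d^*,1/a,1/\eps,\log\frac1{\beta\delta})$ records that returns all empirical means over $\F$ to within $a$, with probability at least $1-\beta$ on every dataset \cite{GGKM}.
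\item[(F3)] For fixed $\eps,\beta\in(0,1)$, there is an $(\eps,\delta)$-private algorithm on $\log^*N\cdot\polylog((\log^*N)/\delta)$ records from $[N]$ that returns a point between the smallest and the largest record, with probability at least $1-\beta$ on every dataset \cite{CLNSS}.
\item[(F4)] Running a $(1,\delta)$-private algorithm on $m_0$ records drawn without replacement from $m$ records is $(2m_0/m,\ \delta m_0/m)$-private \cite{BBG}.
\end{enumerate}

\paragraph{Privacy settings}
We use the two settings of \cite{RLSP} and allow interaction in the second.

\smallskip\noindent(A) \textbf{Trusted curator (TC).} One algorithm sees both samples, and its decision must be private.

\smallskip\noindent(B) \textbf{No trusted entity (NTE).} One owner holds $x$ and the other holds $y$. They have public coins and independent private coins. They exchange messages with values in standard Borel spaces, and stop almost surely. The \emph{transcript} $\tau$ consists of the public coins and all messages, and its law must be $(\eps,\delta)$-private in each of the $n$ records. A tester rejects with probability $\varphi(\tau)$. A protocol is \emph{one-shot} if each owner sends one message without seeing the other's.

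\smallskip
Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} if $\delta\le1/(100n)$. A class is \emph{testable} in a given setting if, for all $\alpha,\eps\in(0,1)$, some procedure of that kind with finitely many records tests it at separation $\alpha$.

\section{Trusted-curator setting}\label{sec:tc}

A curator can add noise directly to the plug-in statistic, as in \cite{KS}. The following baseline is standard.

\begin{proposition}\label{prop:tc}
Online learnable classes, and $\{0,1\}$-valued classes of finite VC dimension, are TC-testable with pure privacy. A $\{0,1\}$-valued class of infinite VC dimension is not testable even without privacy.
\end{proposition}

\begin{proof}
In the first two cases the fat-shattering dimension is finite at every scale, so the empirical measure $\hat P_m$ satisfies $\sup_P\E\,d_\F(\hat P_m,P)\to0$ \cite{ABCH}. The statistic $d_\F(\hat P_m,\hat Q_m)$ has sensitivity at most $1/m$. Add Laplace noise of scale $1/(m\eps)$, reject above $\alpha/2$, and take $m$ large.

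For the last claim, take a shattered set of $2k$ points. Compare the uniform null with the alternative in which $P$ is uniform on a random half and $Q$ is uniform on its complement. In both cases the records are distinct with probability $1-O(n^2/k)$, and given this they form a uniform tuple of distinct points. Let $k\to\infty$.
\end{proof}

\section{No-trusted-entity setting}\label{sec:nte}

\subsection{Classes of sets}

\begin{theorem}\label{thm:sets}
For a countable $\{0,1\}$-valued class $\F$ on a countable domain, the following are equivalent.
\begin{enumerate}
\item[(i)] $\F$ has finite Littlestone dimension.
\item[(ii)] $\F$ is NTE-testable with approximate privacy.
\item[(iii)] $\F$ is NTE-testable with approximate privacy by one-shot protocols without public coins.
\item[(iv)] $\F$ is NTE-testable with pure privacy by one-shot protocols with public coins, in which the message lengths are bounded by an absolute constant.
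\end{enumerate}
If (i) holds, the protocol in (iv) uses $\poly(d,d^*,1/\alpha)/\eps$ records. If (i) fails, no protocol with $\eps<\infty$ and $\delta\le1/(100n)$ tests $\F$, even at separation $1$.

Finally, $\F$ is NTE-testable with pure privacy by one-shot protocols without public coins if and only if $\F$ is finite.
\end{theorem}

For example, affine subspaces of $\mathbb Q^D$ have finite Littlestone dimension, while halfspaces do not. Two owners can detect that some affine subspace has different probabilities under $P$ and $Q$. They cannot do the same for halfspaces.

\subsection{Kernels at an unknown test location}

\begin{theorem}\label{thm:real}
\leavevmode
\begin{enumerate}
\item[(a)] Every $[0,1]$-valued class that is NTE-testable with approximate privacy is online learnable.
\item[(b)] For every $0<p<\infty$, the class $\F_p$ is online learnable, and hence TC-testable with pure privacy.
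\item[(c)] For $p\le2$ and $\alpha,\eps\in(0,1)$, a purely private one-shot protocol with public coins tests $\F_p$ at separation $\alpha$ using $O(1/(\alpha^2\eps))$ records.
\item[(d)] For $p>2$, suppose an NTE protocol with $\delta\le1/(100n)$ tests $\F_p$ at separation $1/2$ for distributions on $\mathbb Q^D$. Then $n\ge c_pe^{-\eps}D^{1/2-1/p}$, where $c_p>0$ depends only on $p$.
\end{enumerate}
Thus $\F_p$ is NTE-testable, with pure or approximate privacy, if and only if $k_p$ is positive definite.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main} from the results below.

\subsection{Constructing the tests}

Raj et al.\ observed that Gaussian process noise moves an embedding out of its Hilbert space. We use a Gaussian process instead as a public random feature \cite{RR}, evaluated on blocks of records. Its sample paths need not lie in the Hilbert space.

\begin{lemma}\label{lem:feature}
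Let $u$ map $\X^m$ to a real Hilbert space. Suppose that independent blocks $S\sim P^m$ and $T\sim Q^m$ satisfy
\begin{align}
\E\|u(S)-u(T)\|^2&\le\tfrac12 &&\text{if }P=Q,\label{eq:null}\\
\E\exp\big(-\tfrac12\|u(S)-u(T)\|^2\big)&\le\tfrac12 &&\text{if }d_\F(P,Q)\ge\alpha.\label{eq:alt}
\end{align}
Then, for every $\eps\in(0,1)$, an $(\eps,0)$-private one-shot protocol with public coins tests $\F$ at separation $\alpha$ using $O(m/\eps)$ records and $O(1)$ bits.
\end{lemma}

For a positive definite kernel, $u$ will be a multiple of the empirical mean embedding. For a class of sets, it will be a multiple of the square root of the output density of a private estimator. The estimator's output is never released, so the test can be purely private even though the estimator is not.

An \emph{$(\alpha,\eps)$-estimator of size $m_0$} is an $(\eps,1/(200m_0))$-private algorithm from $\X^{m_0}$ to $[0,1]^\F$ with the following property. For every $P$, on a sample from $P$, its output $\theta$ satisfies $\sup_f|\theta_f-Pf|\le\alpha/5$ with probability at least $24/25$.

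\begin{lemma}\label{lem:est}
Suppose that an $(\alpha,\eps)$-estimator of size $m_0$ exists, with $\eps\le1$.
\begin{enumerate}
\item[(a)] An $(\eps,1/(100n))$-private one-shot protocol without public coins tests $\F$ at separation $\alpha$ with $n=2m_0$.
\item[(b)] There is a map $u$ satisfying \eqref{eq:null} and \eqref{eq:alt} with $m=32m_0^2$.
\end{enumerate}
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:upper}.

\section{Analysis of private transcripts}\label{sec:analysis}

\subsection{Pruning}

Restrict the records to a countable set. The transcript then has a density of the form
\begin{equation}\label{eq:rect}
a(\tau,x)\,b(\tau,y)
\end{equation}
with respect to a $\sigma$-finite measure $\nu$ that does not depend on the data. To see this, dominate each message law by a mixture over the speaker's possible inputs, and collect the densities of each owner's messages into one factor.

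When $\delta>0$, these factors can depend arbitrarily strongly on one record. We remove the part on which they do. Fix a record value $o$, and let $x^i$ be $x$ with its $i$th record replaced by $o$. For $K>e^\eps$, define
\[
a'(\tau,x)=a(\tau,x)\,\mathbf 1\{a(\tau,x)\le K\,a(\tau,x^i)\text{ for all }i\},
\]
and define $b'$ in the same way. The pruned density $a'b'$ is still a product.

\begin{lemma}\label{lem:prune}
For all $x,y$, we have $0\le\int(ab-a'b')\,d\nu\le n\delta/(1-e^\eps/K)$.
\end{lemma}

\begin{proof}
Let $w$ be the probability of the event $\{a(\tau,x)>Ka(\tau,x^i)\}$ on input $(x,y)$. On input $(x^i,y)$ this event has probability at most $w/K$. Privacy gives $w\le e^\eps w/K+\delta$. The same holds for the records of $y$, and a union bound finishes the proof.
\end{proof}

Our lower bounds pass through long chains of inputs. Working with $a'b'$ means that the cost of $\delta$ is paid only at the two ends of a chain.

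\subsection{Ordered data}

Call a pair $(P,Q)$ on an ordered set \emph{separated} if independent $X\sim P$ and $Y\sim Q$ satisfy $X<Y$ almost surely.

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1)$ and
\[
\log^*N\ge n+\log^*(n+\eps+1/\gamma)+C.
\]
For every $(\eps,\delta)$-private NTE protocol on $n$ records from $[N]$, there is a separated pair $(P,Q)$ such that
\[
R(P,Q)\le R(P,P)+(1+\gamma)n\delta+\gamma.
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}. By Ramsey's theorem, there is a large subset on which the pruned rejection probability depends almost entirely on how the two samples interleave. As a function of one record from each owner, that probability is an inner product of bounded vectors. Such an inner product cannot tell which of the two records is larger. We can therefore swap adjacent records until the samples are separated, with almost no effect on the test.

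\subsection{Shifts in one coordinate}

The classes $\F_p$ are online learnable, so they require a different argument.

\begin{theorem}\label{thm:shift}
Let $p>2$. Consider an $(\eps,\delta)$-private NTE protocol on $n$ records from $\mathbb Q^D$, with transcript law $\Pi_{P,Q}$. There is a random pair $(P,Q)$, always satisfying $d_{\F_p}(P,Q)\ge1/2$, such that
\[
\E\,\TV(\Pi_{P,P},\Pi_{P,Q})\le2\big(2n\delta+C_p\,e^\eps nD^{1/p-1/2}\big)^{1/2},
\]
where $C_p$ depends only on $p$.
\end{theorem}

The proof is in Appendix~\ref{app:shift}. Privacy prevents the transcript from noticing when both samples are shifted in the same random coordinate. The product form \eqref{eq:rect} then prevents it from noticing when only one sample is shifted. This second step fails for a curator.

\section{The Kolmogorov--Smirnov problem}\label{sec:ks}

A separated pair has Kolmogorov--Smirnov distance $1$ and Mann--Whitney parameter $\Pr(X<Y)=1$. Define the \emph{advantage} of a protocol as
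\[
\inf_{(P,Q)\text{ separated}}R(P,Q)-\sup_PR(P,P).
\]

\begin{theorem}\label{thm:ks}
\leavevmode
\begin{enumerate}
\item[(a)] On $[0,1]$, every $(\eps,\delta)$-private NTE protocol with $\eps<\infty$ has advantage at most $n\delta$. This remains true if only distributions with $C^\infty$ densities are considered. For fixed $\eps>0$ and any $\delta\le1/n$, some protocol has advantage at least $(1-o(1))n\delta$ as $\min(n_x,n_y)\to\infty$.
\item[(b)] Fix $\alpha,\eps\in(0,1)$. The least $n$ for which an approximately private NTE protocol tests the half-lines of $[N]$ at separation $\alpha$ satisfies
\[
(1-o(1))\log^*N\le n\le\log^*N\cdot\polylog(\log^*N)\qquad(N\to\infty).
\]
A purely private one-shot protocol with public coins needs at most $(\log^*N)^2\,\polylog(\log^*N)$ records.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The protocol that attains the bound in (a) publishes one raw record with probability $n\delta$, so on the real line nothing does asymptotically better than this. By comparison, a curator tests at separation $\alpha$ with pure privacy and $O(\alpha^{-2}+(\alpha\eps)^{-1})$ records, using the test in Proposition~\ref{prop:tc}.

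\section{Conclusion}

Without a trusted curator, a class of sets supports a uniformly powerful private two-sample test exactly when it is online learnable. For real-valued classes there is a further obstruction, and among the kernels $k_p$ only the positive definite ones avoid it. These results give a reason to use positive definite kernels in the no-trusted-entity setting, where the classical rank-based alternatives cannot be detected uniformly.

The impossibility results do not exclude tests under quantitative regularity assumptions, such as a known bound on the densities. Nor do they cover computational privacy or hidden channels to a non-colluding helper. Two questions remain open here: a combinatorial characterization for all real-valued classes, and the exponent of $\log^*N$ under pure privacy, which lies between $1$ and $2$.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

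\section{Proofs of Lemmas \ref{lem:feature} and \ref{lem:est}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:feature}]
The public coins are a centred Gaussian process $G$ on the countable set $\X^m$, with covariance $\langle u(S),u(T)\rangle$, and an independent uniform $\omega\in[0,2\pi]$. Put $g(S)=\cos(G(S)+\omega)$. For fixed $S$ and $T$,
\[
\E\,g(S)g(T)=\tfrac12\exp\big(-\tfrac12\|u(S)-u(T)\|^2\big).
\]
Each owner averages $g$ over $B=\lceil2/\eps\rceil$ disjoint blocks, obtaining $\bar g\in[-1,1]$, and sends a random sign with mean $\bar g/2$.

Each sign value has probability at least $1/4$. Changing one record changes $\bar g$ by at most $2/B$, and hence changes that probability by at most $1/(2B)$. The likelihood ratio is at most $1+2/B\le e^\eps$ for every value of the coins.

The product of the two signs has mean $\frac18\E\exp(-\frac12\|u(S)-u(T)\|^2)$. Under the null this is at least $3/32$, by \eqref{eq:null} and $e^{-v}\ge1-v$. Under the alternative it is at most $2/32$, by \eqref{eq:alt}. Repeat a sufficiently large constant number of times with fresh records and coins, and reject when the average product is below $5/64$. Hoeffding's inequality bounds both errors by $1/3$. Each record is used once, so the protocol is $(\eps,0)$-private.
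\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) Both owners publish their estimates. The tester rejects if they differ by more than $\alpha/2$ at some $f$. With probability at least $23/25$, the supremum of the differences is at most $2\alpha/5$ under the null and at least $3\alpha/5$ under the alternative.

(b) Let $M$ run the estimator on $m_0$ records drawn without replacement from $m=32m_0^2$. On i.i.d.\ data it has the same accuracy. By (F4) it is $(\eps_0,\delta_0)$-private with $\eps_0=2m_0/m$ and $\delta_0=1/(200m)$. The countably many laws $M(S)$ have densities $q_S$ with respect to one probability measure. Define $u(S)=2\sqrt{q_S}$ in the corresponding $L^2$ space.

We first check \eqref{eq:null}. For numbers $q\ge q'\ge0$, put $\bar q=\min(q,e^{\eps_0}q')$. The function $s\mapsto(\sqrt s-\sqrt{q'})^2$ has derivative at most $1$, so
\[
(\sqrt q-\sqrt{q'})^2\le(\sqrt{\bar q}-\sqrt{q'})^2+(q-\bar q)\le\tfrac14\eps_0^2\,q+(q-e^{\eps_0}q')_+.
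\]
Apply this to the densities of neighbouring $S,S'$, in both orders, and integrate. Privacy bounds the integral of each positive part by $\delta_0$, so $\|u(S)-u(S')\|^2\le2\eps_0^2+8\delta_0$. The Efron--Stein inequality, applied in each coordinate of an orthonormal basis, now gives for $P=Q$
\[
\E\|u(S)-u(T)\|^2=2\,\E\|u(S)-\E u(S)\|^2\le m(2\eps_0^2+8\delta_0)=\tfrac14+\tfrac1{25}<\tfrac12.
\]

For \eqref{eq:alt}, let $E_P$ be the set of outputs within $\alpha/5$ of $(Pf)_{f\in\F}$. If $d_\F(P,Q)\ge\alpha$, then $E_P$ and $E_Q$ are disjoint. Put $\rho=\int\sqrt{q_Sq_T}\in[0,1]$. Splitting this integral over $E_P$ and its complement, Cauchy--Schwarz gives
\[
\rho\le\Big(\int_{E_P^c}q_S\Big)^{1/2}+\Big(\int_{E_Q^c}q_T\Big)^{1/2}.
\]
Hence $\E\rho\le2/5$ by Jensen's inequality. By convexity,
\[
\exp\big(-\tfrac12\|u(S)-u(T)\|^2\big)=e^{-4(1-\rho)}\le e^{-4}+\rho,
\]
and $e^{-4}+2/5<1/2$.
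\end{proof}

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

We use a classical consequence of Hilbert's inequality.

\begin{lemma}\label{lem:hilbert}
Let $M\ge3$, and let $u_1,\dots,u_M,v_1,\dots,v_M$ be vectors of norm at most $K$ in a real Hilbert space. Suppose that $\langle u_i,v_j\rangle$ is within $\eta$ of $c$ whenever $i>j$, and within $\eta$ of $c'$ whenever $i<j$. Then
\[
|c-c'|\le2\eta+\frac{\pi K^2}{\ln M-1}.
\]
\end{lemma}

\begin{proof}
Hilbert's inequality says that the matrix with entries $1/(i-j)$ off the diagonal and $0$ on it has operator norm at most $\pi$. Applying it in each coordinate and then using Cauchy--Schwarz,
\[
\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{i-j}\Big|\le\pi MK^2.
\]
The left side is at least $(|c-c'|-2\eta)W$, where
$W=\sum_{i>j}\frac1{i-j}=M\big(\sum_{l=1}^M\frac1l-1\big)\ge M(\ln M-1)$.
\end{proof}

\paragraph{Parameters}
Put $K=e^\eps(1+1/\gamma)$ and $\eta=\gamma/(2n^2)$. Let $h$ be the least even integer with
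\[
h\ge n+\exp(1+\pi K^2n^2/\gamma).
\]
Prune at level $K$. By Lemma~\ref{lem:prune}, this removes mass at most $(1+\gamma)n\delta$ on every input. For disjoint sets $S,T\subset[N]$ of sizes $n_x,n_y$, let $r(S,T)\in[0,1]$ be the average of
\[
\int\varphi(\tau)\,a'(\tau,x)\,b'(\tau,y)\,d\nu
\]
over all orderings $x$ of $S$ and $y$ of $T$. The \emph{pattern} of $(S,T)$ is the word that lists the owner of each element of $S\cup T$ in increasing order.

\paragraph{Step 1: a homogeneous set}
An $n$-element set and a pattern determine a pair $(S,T)$. Colour each $n$-element subset of $[N]$ by the vector of integers $\lfloor r(S,T)/\eta\rfloor$, indexed by patterns. There are at most $q=\lceil1+1/\eta\rceil^{2^n}$ colours.

Define $\mathrm{twr}_1(s)=s$ and $\mathrm{twr}_{k+1}(s)=2^{\mathrm{twr}_k(s)}$. By the Erd\H os--Rado theorem \cite{ER}, in the form stated in \cite{ALMM}, if $N\ge\mathrm{twr}_n(3hq\log_2q)$ then there is a set $H$ of size $h$ whose $n$-element subsets all have the same colour. Both $h$ and $q$ are at most doubly exponential in $O(n+\eps+1/\gamma)$, so the hypothesis of the theorem ensures this for a large enough absolute $C$. Thus there are numbers $c_w$ such that
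\[
c_w\le r(S,T)\le c_w+\eta\qquad\text{whenever $S,T\subset H$ have pattern $w$.}
\]

\paragraph{Step 2: one swap}
Suppose $w$ and $w'$ differ by exchanging two distinct letters in positions $l$ and $l+1$. Place the first $l-1$ records on the smallest elements of $H$, and the last $n-l-1$ records on the largest elements, with owners as in $w$. This leaves $M=h-n+2$ middle elements for the remaining record $s$ of the first owner and the remaining record $t$ of the second. The cases $s<t$ and $s>t$ give the two patterns.

Fix an ordering of each owner's records, and write the inputs as $x(s)$ and $y(t)$. By the definition of pruning, there are functions $U_s,V_t$ with values in $[0,K]$ such that
\[
a'(\tau,x(s))=U_s(\tau)\,a(\tau,x(o)),\qquad b'(\tau,y(t))=V_t(\tau)\,b(\tau,y(o)).
\]
Therefore
\[
\int\varphi\,a'(\tau,x(s))\,b'(\tau,y(t))\,d\nu=\int(\varphi U_s)\,V_t\,d\Pi_o,
\]
where $\Pi_o$ is the transcript law on input $(x(o),y(o))$. This probability measure depends on neither $s$ nor $t$.

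Now average over the orderings. We obtain $r(S,T)$ as the inner product of a vector depending only on $s$ with a vector depending only on $t$. Both have norm at most $K$ in $L^2$ of the joint law of the orderings and $\tau$. Lemma~\ref{lem:hilbert} and the choice of $h$ give
\[
|c_w-c_{w'}|\le2\eta+\gamma/n^2=2\gamma/n^2.
\]

\paragraph{Step 3: all patterns}
Any two patterns are joined by at most $n_xn_y\le n^2/4$ such swaps. So all values $r(S,T)$ with $S,T\subset H$ lie in an interval of length $\gamma/2+\eta\le5\gamma/8$. The unpruned rejection probabilities, averaged over orderings, then lie in an interval of length $5\gamma/8+(1+\gamma)n\delta$.

Let $P$ and $Q$ be uniform on the lower and upper halves of $H$. Under either $(P,P)$ or $(P,Q)$, two records coincide with probability at most $n^2/h$. Given that no two coincide, and given the two sets of records, the orderings are uniform. Hence
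\[
|R(P,Q)-R(P,P)|\le\tfrac58\gamma+(1+\gamma)n\delta+2n^2/h.
\]
Since $K\ge2$, we have $h\ge12n^2/\gamma$, and the last term is at most $\gamma/6$. \qed

\section{Proof of Theorem \ref{thm:shift}}\label{app:shift}

\paragraph{Step 1: the distributions}
Let $\zeta\in\mathbb Z^D$ have independent coordinates with mass function $q(k)\propto e^{-|k|/n}$. Put
\[
L=\big\lceil20p\,(D\,\E|\zeta_1|^p)^{1/p}\big\rceil\le C'_p\,nD^{1/p}.
\]
For $t\in\mathbb Z^D$, let $P_t$ be the law of $(t+\zeta)/L$. Take $t'=t+Le_j$, where $e_j$ is a coordinate vector, and take the test location $u=t/L$. The function $s\mapsto e^{-|s|^p}$ is $p$-Lipschitz, so
\[
P_tk_p(\cdot,u)\ge1-\E\|\zeta/L\|_p^p\ge1-\tfrac1{1600},\qquad
P_{t'}k_p(\cdot,u)\le\E e^{-|1+\zeta_j/L|^p}\le e^{-1}+\tfrac1{20}.
\]
Thus $d_{\F_p}(P_t,P_{t'})\ge1/2$ for every $t$ and $j$.

\paragraph{Step 2: shifting both samples}
Prune at level $K=2e^\eps$, which removes mass at most $2n\delta$. For the combined dataset $z=(x,y)$, write $g(\tau,z)=ab$ and $g'(\tau,z)=a'b'$. For each of the $n$ records,
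\begin{equation}\label{eq:dom}
g'(\tau,z)\le K\,g(\tau,z^i).
\end{equation}
Fix $t$. Let $z$ have records $(t+Z_i)/L$, where $Z_1,\dots,Z_n$ are independent copies of $\zeta$, and put $m_t(\tau)=\E\,g'(\tau,z)$.

The ratios $r_{ij}=q(Z_{ij}-1)/q(Z_{ij})$ are independent, have mean $1$, and take the values $e^{\pm1/n}$. In particular $|r_{ij}-1|\le2/n$ and $w_{ij}:=\prod_{l<i}r_{lj}\le e$. A change of measure and a telescoping sum give
\[
m_{t+e_j}(\tau)-m_t(\tau)=\E\Big[g'(\tau,z)\Big(\prod_ir_{ij}-1\Big)\Big]
=\sum_i\E\big[g'(\tau,z)\,w_{ij}(r_{ij}-1)\big].
\]
Let $v_j(\tau)$ be the sign of the left side. Multiply by $v_j$, sum over $j$, integrate, and use \eqref{eq:dom}:
\[
\sum_j\|m_{t+e_j}-m_t\|_1\le K\sum_i\E\int g(\tau,z^i)\Big|\sum_jv_j(\tau)\,w_{ij}(r_{ij}-1)\Big|\,d\nu.
\]
In the $i$th term, only the factors $r_{ij}-1$ depend on $Z_i$. They are independent and centred, so the expectation of the absolute value over $Z_i$ is at most $2e\sqrt D/n$. Since $g(\cdot,z^i)$ integrates to $1$, for every $t$ we obtain
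\[
\frac1D\sum_j\|m_{t+e_j}-m_t\|_1\le\frac{2eK}{\sqrt D}.
\]

Now draw $t$ uniformly from $[T]^D$ and $j$ independently and uniformly from $[D]$, and put $t'=t+Le_j$. For fixed $j$ and $0\le s<L$, the laws of $t+se_j$ and $t$ are within $L/T$ in total variation. Each $L^1$ distance is at most $2$, so summing over the $L$ unit steps gives
\[
\E\|m_{t'}-m_t\|_1\le\frac{2eKL}{\sqrt D}+\frac{2L^2}T\le\frac{6KL}{\sqrt D}
\]
for $T$ large enough. Write $\Pi_{s,t}$ for $\Pi_{P_s,P_t}$. Restoring the pruned mass at the two ends,
\begin{equation}\label{eq:both}
\E\,\TV(\Pi_{t,t},\Pi_{t',t'})\le2n\delta+3KL/\sqrt D.
\end{equation}

\paragraph{Step 3: shifting one sample}
This step is the Z-lemma of \cite{BJKS}. By \eqref{eq:rect} and independence of the samples, $\Pi_{s,t}$ has a density of the form $A_s(\tau)B_t(\tau)$. Let $\mathsf h^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$, so that $\mathsf h^2\le\TV\le\sqrt2\,\mathsf h$. Integrating the inequality
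\[
(A_t+A_{t'})\sqrt{B_tB_{t'}}\ge2\sqrt{A_tA_{t'}B_tB_{t'}}
\]
gives
\[
\mathsf h^2(\Pi_{t,t},\Pi_{t,t'})+\mathsf h^2(\Pi_{t',t},\Pi_{t',t'})\le2\,\mathsf h^2(\Pi_{t,t},\Pi_{t',t'}).
\]
Hence $\TV(\Pi_{t,t},\Pi_{t,t'})\le2\,\TV(\Pi_{t,t},\Pi_{t',t'})^{1/2}$. Take $(P,Q)=(P_t,P_{t'})$. The theorem follows from Jensen's inequality, \eqref{eq:both} and the bound on $L$. \qed

\paragraph{A consequence for regression}
The construction also bears on whether online learnability implies private learnability for real-valued classes \cite{JKT,Gol}. We record this by-product without claiming priority. For $p>2$, no $(\eps,1/(100(m+1)))$-private learner on $m$ examples has expected absolute loss within $0.05$ of the best function in $\F_p$ under every labelled distribution.

Suppose there were one, and take $n_x=m$ and $n_y=1$. The first owner turns each record $x_i$ into the example $(x_i,1)$ or $(x_i+e_I,e^{-1})$, with equal probability and a fresh uniform $I\in[D]$. Under $P_t$, the estimates of Step~1 show that $k_p(\cdot,t/L)$ has loss at most $0.03$. The owner publishes the learned function $\hat f$, clipped to $[0,1]$, whose expected loss is at most $0.08$. The second owner sends a bit with mean $0.01+0.98\hat f(y_1)$, which is $(\ln99,0)$-private. Averaged over $j$, the mean of this bit differs between $(P_t,P_t)$ and $(P_t,P_{t'})$ by at least $0.98(1-e^{-1}-0.16)>0.46$. As $D\to\infty$, the bound just proved tends to $2\sqrt{0.02}<0.29$, a contradiction.

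\section{Online learnability of $\F_p$}\label{app:online}

The reason is the stability of $L_p$ spaces \cite{KM}. We give a direct argument that covers all $0<p<\infty$.

\paragraph{Approximation by an inner product}
Fix $\eta>0$. The function $g(s)=(|s-1|^p-|s|^p-1)/(|s|^p+1)$ is continuous on $\mathbb R\setminus\{0\}$ and tends to $0$ as $s\to0$ and as $|s|\to\infty$. Choose a smooth $\tilde g$ with compact support in $\mathbb R\setminus\{0\}$ such that $|g-\tilde g|\le\eta$, and put $\chi(s)=\tilde g(s)(|s|^{p/2}+|s|^{-p/2})$. For $ab\ne0$,
\[
\Big||a-b|^p-|a|^p-|b|^p-|ab|^{p/2}\chi(a/b)\Big|\le\eta(|a|^p+|b|^p).
\]
This also holds for $ab=0$ if the term containing $\chi$ is read as $0$.

Fourier inversion on the multiplicative group $\mathbb R\setminus\{0\}$ gives $\chi(a/b)=\int\omega(a)\overline{\omega(b)}\,\theta(\omega)\,d\mu(\omega)$. Here $\omega$ ranges over the unitary characters, $\mu$ is a positive measure of finite mass $C_\eta$, and $|\theta|=1$. In $L^2(\text{counting}\times\mu)$, viewed as a real Hilbert space, define
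\[
\Phi(z)_{i,\omega}=|z_i|^{p/2}\omega(z_i)\theta(\omega),\qquad \Psi(u)_{i,\omega}=|u_i|^{p/2}\omega(u_i),
\]
with entries $0$ at vanishing coordinates. Then $\|\Phi(z)\|^2=C_\eta\|z\|_p^p$ and $\|\Psi(u)\|^2=C_\eta\|u\|_p^p$. Summing over coordinates gives
\begin{equation}\label{eq:approx}
\Big|\|z-u\|_p^p-\|z\|_p^p-\|u\|_p^p-\langle\Phi(z),\Psi(u)\rangle\Big|\le\eta(\|z\|_p^p+\|u\|_p^p).
\end{equation}

\paragraph{Bounding the depth}
Suppose a tree of depth $T+1$ is $\gamma$-shattered, with $\gamma<1$. Every number $s$ in the tree lies in $[\gamma/2,1]$. So if a location $u$ realizes the sign $+1$ at a point $z$, then $k_p(z,u)\ge\gamma$, that is, $\|z-u\|_p^p\le\ln(1/\gamma)$.

Translate the root to $0$ and keep its $+1$ subtree, which has depth $T$. The location $u_\sigma$ for each path $\sigma$ of this subtree satisfies $\|u_\sigma\|_p^p\le\ln(1/\gamma)$. Each point $z_t$ of the subtree receives the sign $+1$ from some such location. Thus all $\|z_t\|_p^p$ and $\|u_\sigma\|_p^p$ are at most $B=2^{p+1}\ln(1/\gamma)$.

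Since $|\ln a-\ln b|\ge|a-b|$ on $(0,1]$, we have $\sigma_t(-\ln s_t-\|z_t-u_\sigma\|_p^p)\ge\gamma/2$. Summing over $t$ and using \eqref{eq:approx},
\[
\frac{\gamma T}2\le\sum_t\sigma_t\big(-\ln s_t-\|z_t\|_p^p\big)+B\Big|\sum_t\sigma_t\Big|+\sqrt{C_\eta B}\,\Big\|\sum_t\sigma_t\Phi(z_t)\Big\|+2\eta BT.
\]
Average over uniform $\sigma$. Because $z_t$ and $s_t$ depend only on earlier signs, the first sum has mean zero and the other two sums have orthogonal increments. Hence $\gamma T/2\le B(1+C_\eta)\sqrt T+2\eta BT$. Taking $\eta=\gamma/(8B)$ gives $T\le(4B(1+C_\eta)/\gamma)^2$. \qed

\section{Proofs of Theorems \ref{thm:sets}, \ref{thm:real} and \ref{thm:ks}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
(a) Suppose $\F$ is not online learnable, and take $\alpha$ from (F1). Given a protocol with $\eps<\infty$ and $\delta\le1/(100n)$, choose $N$ as in Theorem~\ref{thm:order} with $\gamma=1/10$. Take the points $z_i$ from (F1), and run the protocol on $[N]$ through the map $i\mapsto z_i$. There is a separated pair with $R(P,Q)-R(P,P)\le0.111$. If $j$ is the largest point in the support of $P$, then $f_j$ shows that the images of $P$ and $Q$ are at distance at least $\alpha$. So the protocol does not test $\F$ at separation $\alpha$.

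(b) This is Appendix~\ref{app:online} together with Proposition~\ref{prop:tc}.

(c) Let $\mu_P$ be the mean embedding of $P$ in the reproducing kernel Hilbert space of $k_p$. Each $k_p(\cdot,x)$ has norm $1$, so $d_{\F_p}(P,Q)\le\|\mu_P-\mu_Q\|$. Let $m=\lceil64/\alpha^2\rceil$, and let $u(S)$ be $4/\alpha$ times the empirical mean embedding of $S$. Then
\[
u(S)-u(T)=\tfrac4\alpha(\mu_P-\mu_Q)+W,\qquad \E\|W\|^2\le\frac{32}{\alpha^2m}\le\tfrac12.
\]
This gives \eqref{eq:null}. Under the alternative the first term has norm at least $4$, and $\Pr(\|W\|\ge2)\le1/8$. The left side of \eqref{eq:alt} is therefore at most $1/8+e^{-2}<1/2$. Apply Lemma~\ref{lem:feature}.

(d) A test forces $\TV(\Pi_{P,P},\Pi_{P,Q})\ge1/3$ for every pair in Theorem~\ref{thm:shift}. Hence $C_pe^\eps nD^{1/p-1/2}\ge1/36-1/50>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Each of (iii) and (iv) implies (ii). The proof of Theorem~\ref{thm:real}(a), with $\alpha=1$, shows that (ii) implies (i) and proves the statement about separation $1$.

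Assume (i). By the VC uniform convergence bound, there is $k=O((d+1)/\alpha^2)$ such that the empirical measure of any $k$ or more i.i.d.\ records is within $\alpha/10$ of $P$ in $d_\F$, with probability at least $49/50$. Run the algorithm of (F2) on $k$ disjoint blocks, with accuracy $\alpha/10$ and failure probability $1/(50k)$, and average the outputs. The result is $(\eps,\delta)$-private, and it is accurate to $\alpha/5$ with probability at least $24/25$. Its size $m_0$ is polynomial in $\log(1/\delta)$, so we can choose $\delta$ with $\delta\le1/(200m_0)$ and $m_0=\poly(d,d^*,1/\alpha,1/\eps)$. This is an $(\alpha,\eps)$-estimator, and Lemma~\ref{lem:est}(a) gives (iii). Applying Lemmas~\ref{lem:est}(b) and~\ref{lem:feature} to an $(\alpha,1/2)$-estimator gives (iv), with the stated sample size.

It remains to treat pure one-shot protocols without public coins. If $\F$ is finite, each owner can publish all its empirical means with Laplace noise, and the error tends to zero as the samples grow.

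If $\F$ is infinite, there are points $z_1,z_2,\dots$ any two of which are distinguished by some $f\in\F$. Let $\lambda_k$ and $\lambda'_k$ be the laws of the two messages when all records equal $z_k$. By group privacy, the densities $a_k=d\lambda_k/d\lambda_1$ and $b_k=d\lambda'_k/d\lambda'_1$ are at most $e^{n\eps}$. Keeping these reference measures fixed, pass to a subsequence on which $a_k\to a$ and $b_k\to b$ weakly in $L^2$. The sequences $a_k\otimes b_k$ and $a_k\otimes b_{k+1}$ are bounded and converge against product functions, so both converge weakly to $a\otimes b$.

Integrating against $\varphi$, the rejection probabilities for point masses at $(z_k,z_k)$ and at $(z_k,z_{k+1})$ have the same limit. The first pair is a null and the second is at distance $1$, so the protocol is not a test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
(a) Given a protocol on $[0,1]$, define one on $[N]$ as follows. Each owner privately replaces a record $i$ by a draw from a $C^\infty$ density supported in $((i-1)/N,i/N)$, and then follows the given protocol. This preserves privacy. It maps separated pairs to separated pairs with smooth densities. Theorem~\ref{thm:order}, with $N$ large, bounds the advantage by $(1+\gamma)n\delta+\gamma$. Let $\gamma\to0$.

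For the converse, let $m=\min(n_x,n_y)$. The public coins select at most one record, each with probability $\delta$. If none is selected, the tester accepts. Otherwise the owner of the selected record publishes its value $z$. The other owner computes
\[
W=\min\big(\#\{\text{own records}\le z\},\ \#\{\text{own records}\ge z\}\big)
\]
and publishes $W$ plus Laplace noise of scale $1/\eps$. The tester rejects if the result is at most $\sqrt m$.

A given record is selected with probability $\delta$. For every other value of the coins, the transcript is $(\eps,0)$-private in that record. So the protocol is $(\eps,\delta)$-private. Now condition on a record being selected. For a separated pair, $W=0$. Under the null, exchangeability gives $\Pr(W\le2\sqrt m)\le2(2\sqrt m+1)/(m+1)$. The advantage is therefore at least
\[
n\delta\Big(1-e^{-\eps\sqrt m}-\frac{4\sqrt m+2}{m+1}\Big).
\]

(b) Theorem~\ref{thm:order} with $\gamma=1/10$ shows that a test requires $n+\log^*(n+\eps+10)+C>\log^*N$. This is the lower bound.

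For the upper bounds we use the reduction from distribution functions to interior points in \cite{BNSV}, in a simple form. Sort the sample and cut it into $k=\lceil10/\alpha\rceil$ slices of equal size. Run the algorithm of (F3) on the required number of smallest records in each slice, presented in random order, with parameters $(\eps/k,\delta/k)$ and failure probability $1/(50k)$. Replacing one record changes any window of consecutive order statistics by at most one replacement. By composition, the outputs $q_1,\dots,q_k$ are jointly $(\eps,\delta)$-private.

Suppose all $k$ calls succeed. For any $t$, at most one slice contains both a record at most $t$ and a record greater than $t$. Hence $k^{-1}\#\{j:q_j\le t\}$ is within $1/k$ of the empirical distribution function at $t$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\alpha^{-2})$ records make the sampling error at most $\alpha/10$ with probability at least $49/50$.

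Take $\delta=(\log^*N)^{-2}$. For large $N$ this gives an $(\alpha,\eps)$-estimator of size $m_0=\log^*N\cdot\polylog(\log^*N)$, since then $\delta\le1/(200m_0)$. Lemmas~\ref{lem:est} and~\ref{lem:feature} give the two upper bounds.
\end{proof}

\end{document}
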